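# THE DEPENDENCE THRESHOLD FOR THE CONDITIONAL SET-INDEXED EMPIRICAL PROCESS OF GAUSSIAN FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much serial dependence the invariance principle for the kernel conditional empirical process can bear when the covariates form a stationary Gaussian sequence in a separable Banach space. Let $\rho_n$ be the maximal correlation between two curves at least $n$ steps apart. Let $D_n$ be the local dimension of their law at the radius where a centred ball has probability $1/n$. Under a doubling condition on this dimension, the principle holds at almost every curve if $\rho_nD_n\to0$. For separable covariances with convex correlations this condition is also necessary. For Brownian curves it reads $\rho_n\log n\to0$. At the threshold the limit is a lognormal mixture of Brownian bridges, and beyond it the smoothing window can be empty. Ergodicity is insufficient in every infinite-dimensional space. On the other hand, infinite dimension allows the Markov assumption on the responses to be dropped, even under long memory. Finally, we show that the conditional small ball hypothesis of the ergodic literature imposes a trace condition, and that it fails at every point for the simplest functional autoregression.

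AMS Subject Classification: 60F17, 60G15, 62G20, 62R10.

Key words and phrases: Conditional distribution, empirical process, ergodic functional data, Gaussian measure, long memory, small ball probability.

## 1. Introduction

Empirical processes indexed by sets yield confidence bands and tests for a whole distribution at once; see [23]. Their conditional version was studied by Stute [22] for independent data and by Polonik and Yao [20] under strong mixing. When the covariate is a curve, small ball probabilities take the place of the design density. The limit theory for mixing curves [12, 17] assumes a mixing rate, together with a bound on the probability that two observations fall in the same small ball. Laib and Louani [15] proposed to work with ergodic sequences instead, and their framework has been widely adopted; see for instance [14]. Souddi, Madani and Bouzebda [21] used it to state an invariance principle for the conditional set-indexed empirical process.

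Ergodicity is not the only dependence assumption in these works. They also require a hypothesis, called (H1) in [21], under which the ratio

$$R_h(x)=\frac{\mathbb P(X_1\in B(x,h)\mid\text{past})}{\mathbb P(X_1\in B(x,h))}\tag{1}$$

has a nontrivial limit as $h\to0$. The examples in [21] verify it for semi-metrics that see only finitely many coordinates. Assumptions on marginal small ball probabilities can conceal finite dimensionality [1]; see also [6]. The question behind the ergodic framework therefore remains: how much dependence can kernel inference tolerate when the distance sees the whole curve?

We answer it for Gaussian covariates in an arbitrary norm. The correlation at lag $n$, multiplied by the dimension visible to a sample of size $n$, must tend to zero (Theorems 1 and 2). Theorem 3 describes what happens otherwise. Theorem 4 removes the Markov assumption on the responses. Theorem 5 shows that (H1) excludes many of the models covered by these results, and that a Gaussian Markov sequence satisfying it is already geometrically mixing.

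The closest precedents are in extreme value theory. Berman [3] showed that the maximum of a scalar Gaussian sequence behaves as under independence if its correlations are $o(1/\log n)$. Mittal and Ylvisaker [18] found other limits at and beyond this rate, and we borrow their decomposition into a common and an individual part. There the rare event is a half-line and explicit calculation is possible. Here it is a ball with a random centre in a general norm, and the threshold depends on the geometry. The main steps are a correlation inequality for balls (Lemma 2) and the identification of the size of their barycentres with the local dimension (Lemma 4).

Section 2 introduces the process and the assumptions. Section 3 states the results, and Section 3.1 discusses the bandwidth. Section 4 treats conditional independence, and Section 5 concludes. Proofs are in Section 6 and examples in Section 7.

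## 2. The Set Indexed Conditional Empirical Process

Let $(X_i)_{i\in\mathbb Z}$ be a stationary centred Gaussian sequence in a separable Banach space $(\mathcal E,\|\cdot\|)$, $\mathcal E\ne\{0\}$, with marginal law $\mu$. By restricting $\mathcal E$ we assume that $\mu$ has full support. Continuous seminorms are covered by passing to the completed quotient. For the closed ball $B(x,h)$ put

$$F_x(h)=\mu(B(x,h)),\qquad \phi(h)=F_0(h),\qquad N_n(h)=\sum_{i=1}^n\mathbf 1_{\{X_i\in B(x,h)\}}.$$

The responses $Y_i$ take values in $\mathbb R^d$, and $\mathbb G(\cdot\mid u)$ is the law of $Y_i$ given $X_i=u$. With $\Delta_i=K(\|X_i-x\|/h_n)$ and $0/0=0$, define

$$\mathbb G_n(C,x)=\frac{\sum_{i=1}^n\Delta_i\mathbf 1_{\{Y_i\in C\}}}{\sum_{i=1}^n\Delta_i},\qquad \nu_n(C)=\sqrt{v_n}\,\big(\mathbb G_n(C,x)-\mathbb G(C\mid x)\big),\qquad v_n=\frac{n(\mathbb E\Delta_1)^2}{\mathbb E\Delta_1^2}.$$

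Let $\mathbb B$ be the Brownian bridge of $\mathbb G(\cdot\mid x)$, indexed by a class of sets $\mathcal C$. The invariance principle is the statement

$$\nu_n\rightsquigarrow\mathbb B\quad\text{in }\ell^\infty(\mathcal C).\tag{2}$$

### 2.1. Assumptions and notation

Dependence is measured by

$$\rho_n=\sup_{k\ge n}\ \sup_{f,g\in\mathcal E^*\setminus\{0\}}\operatorname{corr}\big(f(X_0),g(X_k)\big).$$

The *local dimension* is

$$D(h)=\log\frac{\phi(h)}{\phi(h/2)},\qquad D_n=D(\varepsilon_n),\quad\text{where }\phi(\varepsilon_n)=1/n.$$

In $\mathbb R^q$ we have $D(h)\to q\log2$. For Brownian motion $D_n\asymp\log n$.

The *separable model* is the Gaussian sequence with

$$\operatorname{Cov}(f(X_0),g(X_k))=r_k\operatorname{Cov}(f(X_0),g(X_0)),\qquad f,g\in\mathcal E^*,$$

where $r_0=1$ and $(r_k)_{k\ge0}$ is convex and decreases to zero. It exists by Pólya's criterion, and $\rho_n=r_n$. It is mixing in the sense of ergodic theory, hence ergodic.

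We write $(H,|\cdot|)$ for the Cameron–Martin space of $\mu$, and $\hat g$ for the measurable linear functional attached to $g\in H$. The dual $\mathcal E^*$ is identified with the dense subspace of those $g$ for which $\hat g$ is continuous. The barycentre of a ball is $m(x,h)=\mathbb E[X_0\mid X_0\in B(x,h)]\in H$.

**(A1)** $K$ is continuous and nonincreasing on $[0,1]$, vanishes elsewhere, and $K(1)>0$.

**(A2)** For some $\beta>0$, $\|\mathbb G(\cdot\mid u)-\mathbb G(\cdot\mid x)\|_{TV}=O(\|u-x\|^\beta)$ as $u\to x$. The class $\mathcal C$ is countable, is Donsker for $\mathbb G(\cdot\mid x)$, and contains a set with $0<\mathbb G(C\mid x)<1$.

**(A3)** The law of $Y_i$ given $X_i$ and $(X_j,Y_j)_{j<i}$ is $\mathbb G(\cdot\mid X_i)$.

**(A3′)** Given the whole sequence $(X_j)$, the $Y_i$ are independent with laws $\mathbb G(\cdot\mid X_i)$.

**(A4)** $\dim\mathcal E=\infty$, and $D(h/2)\le c_0D(h)$ for some $c_0$ and all small $h$.

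Conditions (A1) and (A2) are in force whenever $\nu_n$ is considered. Put $a_n=nF_x(h_n)$. A bandwidth $h_n\to0$ is *admissible* if $a_n\to\infty$ and $a_nh_n^{2\beta}\to0$. It is *narrow* if in addition $\log a_n=o(D_n)$.

### 2.2. Comments on the assumptions

Condition (A2) strengthens the Hölder condition of [21] to total variation, and weakens its entropy condition to the Donsker property. Condition (A3) is the Markov assumption of [21], and it allows feedback from responses to later covariates. Its special case (A3′) is used for the converse results.

The admissible bandwidths are those of [21, Corollary 3.1]. In infinite dimension narrow bandwidths always exist, since $a_n$ may grow as slowly as we wish. Condition (A4) concerns only $\mu$ and the norm, and Example 1 verifies it for the usual processes.

## 3. Main results

**Theorem 1 (The threshold).** *Assume (A4). There is a set $\mathcal E_0$ of $\mu$-measure one, depending only on $\mu$ and the norm, such that the following holds for $x\in\mathcal E_0$.*

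*(i) If (A3) holds and $\rho_nD_n\to0$, then (2) holds for every admissible bandwidth.*

*(ii) In the separable model with (A3′), if (2) holds for a single narrow bandwidth, then $\rho_nD_n\to0$.*

The next result concerns individual points. Points of $H$, which form a null set in infinite dimension, tolerate more dependence than a typical curve.

**Theorem 2.** *Let $x\in\mathcal E$.*

*(i) Under (A3), (2) holds for every admissible bandwidth if $\rho_n\log n\to0$, or if $x\in H$ and $\rho_n^2D_n\to0$. In particular $\rho_n\to0$ suffices when $\dim\mathcal E<\infty$.*

*(ii) Let $\mathcal E$ be a Hilbert space, let $x\in H$, and assume (A4). In the separable model with (A3′), if (2) holds for a narrow bandwidth, then $\rho_n^2D_n\to0$.*

*(iii) If $\dim\mathcal E=\infty$, then for every admissible bandwidth there is a separable model with marginal $\mu$ in which (2) fails under (A3′).*

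Thus (2) holds for all Gaussian sequences with marginal $\mu$ that are mixing in the sense of ergodic theory if and only if $\mathcal E$ is finite-dimensional.

**Remark 1.** The condition $\rho_n\log n\to0$ also covers non-Gaussian covariates. The conclusion of Theorem 2(i) holds if $X_i=T(Z_i)$, where $T$ is any measurable map into a separable semi-metric space, $(Z_i)$ is a stationary Gaussian sequence satisfying that condition, and $0<F_x(h)\to0$.

**Theorem 3 (At and beyond the threshold).** *Consider the separable model with (A3′) and (A4). Let $x\in\mathcal E_0$, let $h_n$ be narrow, and put $\gamma_n=r_n|m(x,h_n)|^2$. Then $\gamma_n\asymp r_nD_n$.*

*(i) Suppose that $r_nD_n=O(1)$ and $r_{2n}/r_n\to1$. Along any subsequence on which $\gamma_n\to\gamma$,*

$$\nu_n\rightsquigarrow\exp\big(\gamma/4-\sqrt\gamma\,\xi/2\big)\,\mathbb B,$$

*where $\xi$ is standard normal and independent of $\mathbb B$.*

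*(ii) If $\log a_n=o(r_nD_n)$, then $\mathbb P(N_n(h_n)=0)\to1$, although $\mathbb EN_n(h_n)\to\infty$.*

Condition (A3) generally fails when $Y_i$ is a feature of $X_{i+1}$ and the sequence is not Markov. In finite dimension, long-memory errors can dominate the limit of a kernel estimator [9]. For functional covariates, consistency under such errors was studied in [2]. The following theorem shows that in infinite dimension long memory does not affect the limit at all.

**Theorem 4 (No Markov assumption).** *Let $(Z_i)$ be a stationary centred Gaussian sequence in a separable Banach space. Let $X_i$ be a fixed continuous linear function of $Z_i$, and $Y_i$ a fixed measurable function of $Z_i$. Suppose that:*

*(a) for some $\alpha>0$, the maximal correlation $\rho_n^*$ between linear functionals of $Z_n$ and of $(Z_i)_{i\le0}$ is $O(n^{-\alpha})$;*

*(b) the innovation $X_1-\mathbb E[X_1\mid X_i,\ i\le0]$ has infinite-dimensional support;*

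*(c) $-\log F_x(h)=O(h^{-p})$ for some $p>0$;*

*(d) for some $v$, the class $\mathcal C$ is covered by $O(\epsilon^{-v})$ brackets $[C_*,C^*]$ with $\mathbb G(C^*\setminus C_*\mid x)\le\epsilon$.*

*Then (2) holds for every admissible bandwidth.*

Condition (c) holds at almost every $x$ as soon as it holds at $0$; see Lemma 4.

We turn to the ratio (1). Let "past" mean a $\sigma$-field $\mathcal F$ generated by finitely or infinitely many of the $X_i$, $i\le0$. Define an operator $0\le S\le I$ on $H$ by

$$\langle Sg,g\rangle=\operatorname{Var}\mathbb E[\hat g(X_1)\mid\mathcal F].$$

Call $x$ *regular* if $R_h(x)$ converges in probability, as $h\to0$, to a limit that is not almost surely zero.

**Theorem 5 (The conditional small ball hypothesis).**

*(i) A regular point exists if and only if $\|S\|<1$ and $\operatorname{tr}S^2<\infty$. In that case $0$ is regular.*

*(ii) Unless $\|S\|<1$ and $\operatorname{tr}S<\infty$, $\mu$-almost no point is regular. If both conditions hold, $R_h$ converges in $L^1(\mu\otimes\mathbb P)$ to a positive limit.*

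*The necessary conditions remain valid if the conditioning in (1) is on a $\sigma$-field larger than $\mathcal F$.*

**Remark 2.** Hypothesis (H1) of [21], with $f_1(x)>0$, makes $x$ regular for a $\sigma$-field containing $\sigma(X_0)$. It therefore fails at every point in the following cases.

- The model is separable with $r_1>0$ and $\dim\mathcal E=\infty$. Here $S=r_1^2I$ for $\mathcal F=\sigma(X_0)$. This includes $X_i=aX_{i-1}+\epsilon_i$ with $0<a<1$.
- The $X_i\in C[0,1]$ are consecutive segments of a continuous stationary Gaussian process. Here $X_1(0)=X_0(1)$, so $\|S\|=1$.

For a Gaussian Markov sequence, $\|S\|<1$ implies geometric strong mixing. So (H1) covers no Gaussian Markov sequence outside the reach of mixing assumptions.

### 3.1. The choice of the bandwidth

Suppose that $-\log\phi(h)\asymp h^{-p}$, as for Brownian motion. Admissibility gives $h_n^{-p}=O(\log n)$ and hence $\log a_n=O(\log\log n)$. Every admissible bandwidth is then narrow, so none avoids the obstruction in Theorem 1(ii). If $r_n\log n/\log\log n\to\infty$, every admissible window around a typical curve is empty with probability tending to one.

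Under any of our sufficient conditions for (2), the proofs show that $v_n$ may be replaced by $\hat v_n=(\sum\Delta_i)^2/\sum\Delta_i^2$. This replacement also removes the random factor in Theorem 3(i). It cannot help in Theorem 3(ii).

## 4. Testing the Independence

Let $Y_i=(Y_{i,1},Y_{i,2})\in\mathbb R^2$, and let $\mathcal C$ consist of the lower quadrants with rational or infinite corners. Suppose that the margins of $\mathbb G(\cdot\mid x)$ are continuous. To test independence of the two coordinates given $X=x$, we use the studentized form of a statistic from [21]:

$$T_n=\sqrt{\hat v_n}\sup_{C_1\times C_2\in\mathcal C}\big|\mathbb G_n(C_1\times C_2,x)-\mathbb G_n(C_1\times\mathbb R,x)\,\mathbb G_n(\mathbb R\times C_2,x)\big|.$$

**Corollary 1.** *Assume the conditions of Theorem 1(i), 2(i) or 4. Under conditional independence, $T_n$ converges in law to $\sup_{[0,1]^2}|\mathbb T|$, where $\mathbb T$ is centred Gaussian with covariance $(s\wedge s'-ss')(t\wedge t'-tt')$. Otherwise $T_n\to\infty$ in probability.*

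Indeed, under independence (2) and the delta method give the limit process

$$\mathbb B(C_1\times C_2)-\mathbb G(\mathbb R\times C_2\mid x)\,\mathbb B(C_1\times\mathbb R)-\mathbb G(C_1\times\mathbb R\mid x)\,\mathbb B(\mathbb R\times C_2).$$

Its covariance is the product of the two marginal bridge covariances, as in [4]. Under the alternative the supremum in $T_n$ has a positive limit.

## 5. Concluding Remarks

For Gaussian curves, the rate $\rho_n=o(1/D_n)$ is the weakest convex decay rate that guarantees the invariance principle at a typical curve. It interpolates between $\rho_n\to0$ in finite dimension and Berman's rate for rough curves.

We have not characterized the principle for each individual Gaussian sequence. Necessity is proved for the separable model, and Example 3 shows that other sequences can satisfy (2) with $\rho_n\equiv1$. Data-driven bandwidths are not treated.

## 6. Appendix

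Below, $X$ has law $\mu$, and $\lesssim$ hides constants independent of $n$ and $h$. When $x$ and $h$ are understood we write $B$, $F$, $m$ for $B(x,h)$, $F_x(h)$, $m(x,h)$. The vector $V$ has law $\mu(\cdot\mid B)$, so that $\mathbb E\hat g(V)=\langle m,g\rangle$.

We use the log-concavity of $\mu$, Anderson's inequality $F_x(h)\le\phi(h)$, the Cameron–Martin formula and the Feldman–Hájek theorem [5], together with the following facts.

**(G1)** A measurable function that is 1-Lipschitz along $H$ has variance at most one. If $u$ is continuous and concave on $\mathcal E$, then $t\mapsto\Phi^{-1}(\mu\{u\ge t\})$ is concave, where $\Phi$ is the standard normal distribution function. These are the Poincaré and Ehrhard inequalities [5].

**(G2)** Write $f_j$ for the component of $f$ in the $j$th Wiener chaos. If $U,U'$ are jointly Gaussian and their linear functionals have correlations at most $\rho$, then

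$$|\operatorname{Cov}(f(U),f'(U'))|\le\sum_{j\ge1}\rho^j\|f_j\|_2\|f'_j\|_2.$$

Nelson's inequality states that $\sum_{j\ge0}\theta^j\|f_j\|_2^2\le\|f\|_{1+\theta}^2$ for $0\le\theta\le1$. See [13].

**(G3)** The function $t\mapsto\log\phi(e^t)$ is concave, by [8] and finite-dimensional approximation. In particular $D$ is nonincreasing in $h$.

**(G4)** The Brenier map $T$ from the standard Gaussian law on $\mathbb R^N$ to its normalized restriction to a convex body is Lipschitz, with symmetric derivative $0\le\nabla T\le I$ [7].

Set

$$\ell(x,h)=-\log F_x(h),\qquad \Gamma(x,h)=\ell(x,h)-\ell(0,h)\ge0,$$

$$D(x,h)=\ell(x,h/2)-\ell(x,h),\qquad J(x,h)=\inf\{|g|:g\in H,\ \|x-g\|\le h\}.$$

**Lemma 1.** *(a) The function $\ell$ is convex and continuous on $\mathcal E\times(0,\infty)$. It has a subgradient $(\hat m,-t)\in\mathcal E^*\times\mathbb R$ at $(x,h)$.*

*(b) For $g\in H$, $\mathbb Ee^{\hat g(V)}\le\exp(\langle m,g\rangle+|g|^2/2)$. In particular $\operatorname{Var}\hat g(V)\le|g|^2$.*

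*(c) We have $J(x,h)^2\le|m|^2\le2\Gamma(x,h)$ and $\ell(x,h+\delta)\le\ell(0,h)+J(x,\delta)^2/2$. If $x\in H$, then $\Gamma(x,h)\le|x|^2/2$.*

*(d) If $\dim\mathcal E=\infty$, then $F_x(sh)/F_x(h)\to0$ as $h\to0$, for all $x$ and $0<s<1$. Hence $D(h)\to\infty$, and $\phi(h)=O(h^M)$ for every $M$.*

**Proof.** Convexity follows from log-concavity. The function $\ell$ is bounded by $\ell(x,h/2)$ near $(x,h)$, so it is continuous and has a subgradient. The Cameron–Martin formula gives

$$\log\mathbb Ee^{\hat g(V)}=|g|^2/2+\ell(x,h)-\ell(x-g,h).\tag{3}$$

So the derivative of $\ell$ along $g\in H$ is $\langle m,g\rangle$, which identifies the first component of the subgradient. Inserting $\ell(x-g,h)\ge\ell(x,h)-\langle m,g\rangle$ in (3) gives (b).

Jensen's inequality in (3) gives

$$\ell(x-g,h)\le\ell(x,h)-\langle m,g\rangle+|g|^2/2.$$

With $g=m$, Anderson's inequality yields $|m|^2\le2\Gamma$. At $x=0$ we obtain $\ell(g,h)\le\ell(0,h)+|g|^2/2$. The rest of (c) follows because $m\in B(x,h)$, and because $B(g,h)\subset B(x,h+\delta)$ when $\|x-g\|\le\delta$.

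For (d), take orthonormal $g_1,\dots,g_N\in\mathcal E^*$ and condition on $X^\perp=X-\sum\hat g_j(X)g_j$. Let

$$A_h=\Big\{z\in\mathbb R^N:\Big\|\sum z_jg_j+X^\perp-x\Big\|\le h\Big\}.$$

On $A_h$ we have $z_j=\hat g_j(x)+O(h)$ uniformly, so the Gaussian density is constant there up to a factor $1+o(1)$. If $z_0,z\in A_{sh}$, the triangle inequality gives $z+\frac{1-s}{2s}(z-z_0)\in A_h$. Comparing volumes, $\limsup F_x(sh)/F_x(h)\le(2s/(1+s))^N$. Let $N\to\infty$. □

For $0\le r\le1$ let $X'=rX+\sqrt{1-r^2}\,X''$, where $X''$ is an independent copy of $X$. Put $f=\mathbf 1_B/F$ and

$$L(w)=F^{-1}\,\mathbb P\big(\sqrt r\,w+\sqrt{1-r}\,X\in B\big).$$

By Mehler's formula $L=\sum r^{j/2}f_j$, and

$$\Psi_h(r):=\frac{\mathbb P(X\in B,X'\in B)}{F^2}=\int L^2d\mu=\sum_{j\ge0}r^j\|f_j\|_2^2\ \ge\ 1+r|m|^2+r^2\|f_2\|_2^2,\tag{4}$$

since $f_0=1$ and $f_1=\hat m$.

**Lemma 2.** *For $0\le r\le1/2$,*

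$$\log\Psi_h(r)\le r|m|^2+2r^2\big(|m|^2+D(x,h)\big).\tag{5}$$

*For $r,\theta\in[0,1]$,*

$$\Psi_h(\theta r)\le\Psi_h(r)^{2\theta}.\tag{6}$$

**Proof.** Let $\sigma=\sqrt{1-r^2}$. By the subgradient inequality,

$$\begin{aligned}\log\frac{\mathbb P(X'\in B\mid X=y)}F&=\ell(x,h)-\ell\Big(\frac{x-ry}\sigma,\frac h\sigma\Big)\\&\le\Big(\frac1\sigma-1\Big)\big(th-\hat m(x)\big)+\frac r\sigma\hat m(y).\end{aligned}$$

The same inequality, evaluated at $(0,h)$ and at $(x,h/2)$, gives $\hat m(x)\ge0$ and $th\le2D(x,h)$. Exponentiate, average over $y=V$, and use Lemma 1(b):

$$\log\Psi_h(r)\le2\Big(\frac1\sigma-1\Big)D(x,h)+\Big(\frac r\sigma+\frac{r^2}{2\sigma^2}\Big)|m|^2.$$

Since $1/\sigma\le1+r^2$ and $\sigma^2\ge3/4$, this gives (5).

For (6), apply Nelson's inequality to $L$ and then Hölder's inequality. As $\int L\,d\mu=1$,

$$\Psi_h(\theta r)\le\|L\|_{1+\theta}^2\le\Big(\int L^2d\mu\Big)^{2\theta/(1+\theta)}\le\Psi_h(r)^{2\theta}.\qquad\square$$

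**Lemma 3.** *Define $u_k$ by $F_x(u_k)=1/k$, and put*

$$\kappa_k=\min\big\{2+\Gamma(x,u_k)+\sqrt{D(x,u_k)},\ \log k\big\},\qquad k\ge3.$$

*If $\rho_k\kappa_k\to0$, there are a constant $c$ and a function $\epsilon(h)\to0$ such that, for all $n$ and small $h$,*

$$\operatorname{Var}N_n(h)\le c\,nF_x(h)+\epsilon(h)\,(nF_x(h))^2.\tag{7}$$

**Proof.** We have $\Psi_{u_k}(1/\kappa_k)\le e^6$. If the first term attains the minimum, this follows from (5) and Lemma 1(c). Otherwise it follows from (6) and $\Psi_{u_k}(1)=k$.

Put $\theta_k=\rho_k\kappa_k$, and choose $k_1\ge3$ such that $\theta_k\le1/8$ for $k\ge k_1$. Let $k_0=\lfloor1/F\rfloor$. For $k_1\le k\le k_0$ we have $B\subset B(x,u_k)$, so $\Psi_h(1/\kappa_k)\le e^6(kF)^{-2}$. By (6),

$$\Psi_h(\rho_k)\le\big(e^6(kF)^{-2}\big)^{2\theta_k}\le e^{3/2}(kF)^{-1/2}.\tag{8}$$

By (G2),

$$\operatorname{Var}N_n(h)\le nF+2nF^2\sum_{k=1}^n(\Psi_h(\rho_k)-1).$$

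The terms with $k<k_1$ are at most $1/F$ each. Those with $k_1\le k\le k_0$ sum to $O(1/F)$ by (8). For $k>k_0$, monotonicity gives

$$\Psi_h(\rho_k)\le\Psi_h(\rho_{k_0})\le(4e^6)^{2\theta_{k_0}},$$

which tends to one as $h\to0$. □

Inequality (6) holds for any measurable $B$ and gives $\Psi_h(\rho_k)\le F^{-2\rho_k}$. This implies (8) with $\theta_k=\rho_k\log k$. Hence (7) also holds in the setting of Remark 1.

The Jensen step in the next proof is from [11]. Caffarelli's theorem is combined with the Poincaré inequality in a related way in [10].

**Lemma 4.** *For every $h>0$,*

$$\tfrac13D(8h)\le\mathbb EJ(X,h)^2\le2D(h/2).\tag{9}$$

*If $\ell(0,h)=O(h^{-p})$, then $\ell(x,h)=O(h^{-p-1})$ for almost every $x$.*

*Under (A4) there is a set $\mathcal E_0$ of measure one such that, for $x\in\mathcal E_0$ and $h<h_0(x)$, with constants independent of $x$,*

$$J(x,h)^2\asymp|m(x,h)|^2\asymp\Gamma(x,h)\asymp D(h),\qquad D(x,h)\lesssim D(h).\tag{10}$$

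*Under (A4), moreover, $D(h_n)\asymp D_n$ for every narrow bandwidth at $x\in\mathcal E_0\cup H$.*

**Proof.** By Lemma 1(c), $J(X,h)^2/2\ge\ell(X,5h)-\ell(0,4h)$. By Jensen's inequality,

$$\mathbb E\ell(X,5h)\ge-\log\mathbb P(\|X-X''\|\le5h)=\ell(0,5h/\sqrt2).$$

By (G3),

$$\ell(0,5h/\sqrt2)-\ell(0,4h)\ge\log_2(4\sqrt2/5)\,D(8h)\ge D(8h)/6.$$

This proves the lower bound in (9).

For the upper bound, let $Z$ be standard Gaussian in $\mathbb R^N$, let $A$ be a symmetric convex body, and let $T$ be the map in (G4). Since $\mathbb ET(Z)=0$, the Poincaré inequality and integration by parts give

$$\mathbb E|T(Z)|^2\le\mathbb E\operatorname{tr}\big((\nabla T)^2\big)\le\mathbb E\operatorname{tr}\nabla T=\mathbb E\langle Z,T(Z)\rangle.$$

Consequently

$$\begin{aligned}\mathbb E\operatorname{dist}(Z,A)^2&\le\mathbb E|Z-T(Z)|^2\le N-\mathbb E|T(Z)|^2\\&=\frac d{ds}\log\mathbb P(Z\in sA)\Big|_{s=1}\le2\log\frac{\mathbb P(Z\in A)}{\mathbb P(Z\in A/2)}.\end{aligned}$$

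The last step uses log-concavity in $s$.

Take an orthonormal basis $(g_j)$ of $H$, and set $Z=(\hat g_j(X))_{j\le N}$ and $A=\{z:\|\sum z_jg_j\|\le h\}$. The series $\sum\hat g_j(X)g_j$ converges to $X$ almost surely. So the right side tends to $2D(h)$, and $J(X,2h)\le\liminf_N\operatorname{dist}(Z,A)$. Fatou's lemma completes (9).

The polynomial bound follows from (9) by Markov's inequality and the Borel–Cantelli lemma along dyadic radii, together with Lemma 1(c).

Now assume (A4), and choose $t_j$ with $D(t_j)=2^j$ for large $j$. The function $J(\cdot,t_j)$ is 1-Lipschitz along $H$, so its variance is at most one. By (9) its second moment is of order $2^j$. Chebyshev's inequality and the Borel–Cantelli lemma give $J(x,t_j)^2\asymp2^j$ eventually, for almost every $x$. Both $J$ and $D$ are monotone in $h$, so $J(x,h)^2\asymp D(h)$. The rest of (10) follows from Lemma 1(c), which gives

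$$\Gamma(x,h)\le D(h)+J(x,h/2)^2/2,$$

and from $D(x,h)\le D(h)+\Gamma(x,h/2)$.

Finally, for small $\varepsilon\le h$,

$$D(h)\le D(\varepsilon)\le c_0\max\Big\{D(h),\ \log\frac{\phi(h)}{\phi(\varepsilon)}\Big\}.\tag{11}$$

Indeed $D(\varepsilon)\le c_0D(2\varepsilon)$, and $D(2\varepsilon)$ is bounded by the first term if $h\le2\varepsilon$ and by the second otherwise. Take $h=h_n$ and $\varepsilon=\varepsilon_n$, which is at most $h_n$ by Anderson's inequality. The logarithm then equals $\log a_n+\Gamma(x,h_n)=o(D_n)+O(D(h_n))$. □

The next lemma passes from the count $N_n$ to the process $\nu_n$ by standard coupling and martingale arguments.

**Lemma 5.** *Let $h_n$ be admissible and write $N_n=N_n(h_n)$.*

*(a) Conditions (A3) and (7) imply (2), whether or not the covariates are Gaussian.*

*(b) Assume (A3′) and $\dim\mathcal E=\infty$. If $N_n/a_n$ converges in law to $\Lambda>0$ along a subsequence, then along it $\nu_n\rightsquigarrow\Lambda^{-1/2}\mathbb B$, with $\Lambda$ and $\mathbb B$ independent. If (2) holds, then $N_n/a_n\to1$ in probability.*

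**Proof.** Using independent randomization, draw $Y_i'$ so that, given $X_i$ and the past, $(Y_i,Y_i')$ is a maximal coupling of $\mathbb G(\cdot\mid X_i)$ and $\mathbb G(\cdot\mid x)$. Then $Y_i'$ is independent of $X_i$ and the past. The expected number of $i\le n$ with $\Delta_i>0$ and $Y_i\ne Y_i'$ is $O(a_nh_n^\beta)=o(\sqrt{a_n})$. Put

$$\mathbb M_n(C)=\frac{\sum_i\Delta_i(\mathbf 1_C(Y_i')-\mathbb G(C\mid x))}{\sqrt{n\mathbb E\Delta_1^2}},\qquad\Lambda_{n,j}=\frac{\sum_i\Delta_i^j}{n\mathbb E\Delta_1^j},\quad j=1,2.$$

Since $n\mathbb E\Delta_1^j\asymp a_n$, we have, uniformly on $\mathcal C$,

$$\Lambda_{n,1}\nu_n=\mathbb M_n+o_{\mathbb P}(1).\tag{12}$$

We first show that $\mathbb M_n$ is asymptotically tight. Write $K^j(u)=\int\mathbf 1_{\{u\le s\}}\pi_j(ds)$ with finite measures $\pi_j$ on $(0,1]$. For each $s$, the $Y_i'$ at successive visits to $B(x,sh_n)$ are i.i.d. with law $\mathbb G(\cdot\mid x)$; after time $n$ we continue with independent copies.

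Let $S_k$ be the centred, unnormalized empirical process of $k$ such variables. Let $\|\cdot\|_\delta$ denote the largest increment over pairs with $\mathbb G(C\triangle C'\mid x)<\delta$. For $k=\lceil Ma_n\rceil$, Fubini's theorem, symmetrization and Lévy's inequality give

$$\mathbb E\big[\|\mathbb M_n\|_\delta;\ N_n\le k\big]\lesssim a_n^{-1/2}\,\mathbb E\max_{j\le k}\|S_j\|_\delta\le4a_n^{-1/2}\,\mathbb E\|S_k\|_\delta.$$

By the Donsker property this tends to zero as $n\to\infty$ and then $\delta\to0$ [23, Corollary 2.3.12]. Since $\mathbb P(N_n>k)\le1/M$, tightness follows.

(a) Integrating the standard deviation of $N_n(sh_n)$ against $\pi_j$ and using (7), we get $\Lambda_{n,j}\to1$ in $L^2$. The martingale $\mathbb M_n$ has increments $O(a_n^{-1/2})$, and its predictable covariance is $\Lambda_{n,2}$ times the covariance of $\mathbb B$. The martingale central limit theorem and (12) give (2).

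(b) Lemma 1(d) and (A1) give $\Lambda_{n,j}=N_n/a_n+o_{\mathbb P}(1)$. The $Y_i'$ are now independent of all covariates. So if $N_n/a_n$ converges in law to $\Lambda$, the conditional Lindeberg theorem gives

$$(\mathbb M_n,\Lambda_{n,1})\rightsquigarrow(\sqrt\Lambda\,\mathbb B,\Lambda).$$

The first assertion follows from (12).

Suppose that (2) holds, and let $\Lambda$ be a subsequential limit of $N_n/a_n$, which has mean one. Fix $C$ with $0<\mathbb G(C\mid x)<1$. Given the covariates, and if $N_n\ge1$, $\nu_n(C)$ is a constant plus a weighted sum of $N_n$ independent Bernoulli variables. Their parameters stay away from $0$ and $1$, and their weights are of order $\sqrt{a_n}/N_n$. Symmetrization and the Paley–Zygmund inequality give, for some $c>0$,

$$\mathbb P\Big(|\nu_n(C)|\ge c\sqrt{a_n/(N_n\vee1)}\ \Big|\ (X_j)\Big)\ge c.$$

This is also true when $N_n=0$. Tightness of $\nu_n(C)$ thus forces $\Lambda>0$. Comparing characteristic functions, $\mathbb Ee^{-t/\Lambda}=e^{-t}$ for all $t\ge0$. Hence $\Lambda=1$. □

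In the separable model the sequence $((r_k-r_n)_+)_k$ is convex and decreases to zero, so it is positive semidefinite. We may therefore write, in law,

$$X_i=\sqrt{r_n}\,W+U_i,\qquad1\le i\le n,\tag{13}$$

where $W$ has law $\mu$ and is independent of the centred Gaussian vector $(U_i)$. The one-sided use of Ehrhard's inequality in the next proof follows an idea of [19].

**Lemma 6.** *In the separable model with (A3′) and $\dim\mathcal E=\infty$, if (2) holds for an admissible bandwidth, then $\Psi_{h_n}(r_n)\to1$.*

**Proof.** By Lemma 5(b), $N_n/a_n\to1$ in probability. It is nonnegative with mean one, so the convergence holds in $L^1$. By (13), $\mathbb E[N_n/a_n\mid W]=L_n(W)$, where $L_n$ is the function $L$ in (4) with $r=r_n$ and $h=h_n$. Thus $L_n\to1$ in $L^1(\mu)$.

By Lemma 1(a), $\log L_n$ is continuous and concave. By (G1), so is $t\mapsto\Phi^{-1}(\mu\{\log L_n\ge t\})$ wherever it is finite. For large $n$ this function is at least $1$ at $t=-1$ and at most $-1$ at $t=1$. It is therefore at most $-t$ for $t\ge1$, that is,

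$$\mu\{\log L_n\ge t\}\le\Phi(-t),\qquad t\ge1.$$

So $(L_n^2)$ is uniformly integrable, and $\Psi_{h_n}(r_n)=\int L_n^2d\mu\to1$. □

**Proof of Theorem 1.** Take $\mathcal E_0$ from Lemma 4. Since $u_k\ge\varepsilon_k$, (10) gives $\kappa_k\lesssim D(u_k)\le D_k$. Lemmas 3 and 5(a) prove (i).

For (ii), Lemma 6 and (4) give $r_n|m(x,h_n)|^2\to0$, and $|m(x,h_n)|^2\asymp D_n$ by Lemma 4. □

**Proof of Theorem 2.** (i) Always $\kappa_k\le\log k$. For $x\in H$, Lemma 1(c) gives $\Gamma(x,u_k)=O(1)$ and $D(x,u_k)\le D_k+O(1)$, so $\kappa_k\lesssim\sqrt{D_k}$. Apply Lemmas 3 and 5(a). In finite dimension $H=\mathcal E$ and $D_k$ is bounded.

(ii) Choose an orthonormal basis $(g_j)$ of $H$ with $\|y\|^2=\sum\lambda_j\hat g_j(y)^2$. Put $b_j=1-\operatorname{Var}\hat g_j(V)\in[0,1]$. Then

$$\sum\lambda_j(1-b_j)\le\mathbb E\|V-x\|^2\le h^2.$$

The functions $(1-\hat g_j^2)/\sqrt2$ are orthonormal in the second chaos, so

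$$\sum\big(b_j-\langle m,g_j\rangle^2\big)^2\le2\|f_2\|_2^2.$$

Since $|m|\le|x|$, it follows that $\|b\|_{\ell^2}\le\sqrt2\|f_2\|_2+|x|^2$.

The random vector $g=\sum b_j\hat g_j(X)g_j$ satisfies $\mathbb E|g|^2=\|b\|_{\ell^2}^2$ and $\mathbb E\|X-g\|^2\le h^2$. By Markov's inequality, $J(X,2h)\le2\|b\|_{\ell^2}$ with probability at least $1/2$. Now (10) gives $\|f_2\|_2^2\gtrsim D(h)$ for small $h$. Lemmas 4 and 6 and (4) yield $r_n^2D_n\to0$.

(iii) Take orthonormal $g_1,\dots,g_N\in\mathcal E^*$ with $\hat g_j(x)=0$. The scalar product of $f$ with the unit vector $\sum_j(1-\hat g_j^2)/\sqrt{2N}$ tends to $\sqrt{N/2}$ as $h\to0$. Hence $\|f_2\|_2\to\infty$.

Every null sequence is eventually dominated by a convex sequence decreasing from $1$ to $0$. So we can choose $(r_n)$ with $r_n\|f_2\|_2\ge1$ at $h=h_n$ for large $n$. Then $\Psi_{h_n}(r_n)\ge2$, and (2) fails by Lemma 6. □

**Proof of Theorem 3.** Lemma 4 gives $\gamma_n\asymp r_nD_n$. We use (13). Given $X_i$, the variable $\hat m(W)$ is normal with mean $\sqrt{r_n}\,\hat m(X_i)$ and variance $(1-r_n)|m|^2$.

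(i) We have

$$\mathbb E(N_n/a_n)^2=\frac1{a_n}+\frac2n\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\Psi_{h_n}(r_k).$$

Fix $\delta>0$. For $\delta n\le k\le n$ we have $r_k/r_n\to1$ uniformly, so (5) and (10) give $\Psi_{h_n}(r_k)\le e^{\gamma+o(1)}$. If $k_1$ is a large constant and $k_1\le k<\delta n$, then (5), (10) and (11) give

$$\log\Psi_{h_n}(r_k)\le c\,r_k\big(D_k+\log(n/k)\big)\le c'+\tfrac12\log(n/k).$$

These lags contribute $O(\sqrt\delta)$. The lags below $k_1$ contribute $O(1/a_n)$. Therefore $\limsup\mathbb E(N_n/a_n)^2\le e^\gamma$.

Let $\Lambda_n=\exp(\sqrt{r_n}\,\hat m(W)-\gamma_n/2)$. Then $\mathbb E\Lambda_n^2\to e^\gamma$, and by Jensen's inequality

$$\mathbb E[\Lambda_nN_n/a_n]=\mathbb E\exp\big(r_n\hat m(V)-r_n\gamma_n/2\big)\ge e^{\gamma_n-r_n\gamma_n/2}\to e^\gamma.$$

Hence $\mathbb E(N_n/a_n-\Lambda_n)^2\to0$. Apply Lemma 5(b) with $\Lambda=e^{\sqrt\gamma\,\xi-\gamma/2}$.

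(ii) Let $A=\{\hat m(W)>\sqrt{r_n}\,|m|^2/2\}$, so that $\mathbb P(A)\le e^{-\gamma_n/8}$. Given $X_i\in B$, Lemma 1(b) shows that $\hat m(W)$ is subgaussian with mean $\sqrt{r_n}\,|m|^2$ and variance parameter $|m|^2$. Thus $\mathbb P(A^c\mid X_i\in B)\le e^{-\gamma_n/8}$. A union bound gives

$$\mathbb P(N_n\ge1)\le(1+a_n)e^{-\gamma_n/8}\to0.\qquad\square$$

**Proof of Theorem 4.** Write $h=h_n$ and $\ell=\log(1/F)$. For large $n$ we have $1\le a_n\le h^{-2\beta}$. Let $(\tilde Z_i)$ be i.i.d. copies of $Z_0$. We claim that, for all positive integers $q$ and $M$,

$$\mathbb E\Big(\sum_{i\le n}\psi(Z_i)\Big)^q=\mathbb E\Big(\sum_{i\le n}\psi(\tilde Z_i)\Big)^q+O(h^M),\tag{14}$$

uniformly over measurable $\psi$ with $|\psi(Z_0)|\le\mathbf 1_B(X_0)$.

By (a) and (c), we can choose $b=\lceil h^{-A}\rceil$ with $A$ so large that $a_n^q\rho_b^*\ell=O(h^M)$. Let $\omega$ be the probability that the innovation in (b) has norm at most $h$. Anderson's inequality gives

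$$\mathbb P(X_i\in B\mid X_j,\ j<i)\le\omega,$$

and so $F\le\omega$. By Lemma 1(d), $\omega$ tends to zero faster than every power of $h$.

Apply (G2) with $\theta=1/\ell$. If $U$ is a bounded function of $(Z_j)_{j\le i}$, and $U'$ is a bounded function of $Z_{i+k}$ with $k\ge b$, then

$$|\operatorname{Cov}(U,U')|\le\rho_b^*\ell\,\|U\|_{1+\theta}\|U'\|_{1+\theta}.\tag{15}$$

Note also that $t^{1/(1+\theta)}\le e^qt$ for $t\ge F^q$.

Consider indices $i_1<\dots<i_s$ with $s\le q$, and suppose that exactly $u$ of their gaps are smaller than $b$. Induction on $s$ gives

$$\mathbb P(X_{i_1},\dots,X_{i_s}\in B)\lesssim F^{s-u}\omega^u.$$

Indeed, a short last gap contributes a factor $\omega$, and a long one contributes a factor $O(F)$ by (15). When $u=0$, the same induction gives, for positive integer powers $\psi_j$ of $\psi$,

$$\Big|\mathbb E\prod_j\psi_j(Z_{i_j})-\prod_j\mathbb E\psi_j(Z_0)\Big|\lesssim\rho_b^*\ell F^s.$$

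Expand both sides of (14). The tuples with $u=0$ contribute a difference $O(a_n^q\rho_b^*\ell)$. For $u\ge1$ there are $O(n^{s-u}b^u)$ tuples, and they contribute $O(a_n^q(b\omega)^u)$ to either side. This proves (14).

Put $\bar{\mathbb G}(C)=\mathbb E[\Delta_1\mathbf 1_C(Y_1)]/\mathbb E\Delta_1$. This measure is within $O(h^\beta)$ of $\mathbb G(\cdot\mid x)$ in total variation. For Borel sets $C$ define

$$\bar{\mathbb M}_n(C)=(n\mathbb E\Delta_1^2)^{-1/2}\sum_i\Delta_i\big(\mathbf 1_C(Y_i)-\bar{\mathbb G}(C)\big).$$

By (14) with $q=2$, $\Lambda_{n,j}\to1$ in probability. It remains to prove that $\bar{\mathbb M}_n\rightsquigarrow\mathbb B$. The finite-dimensional distributions converge by (14) and the method of moments.

Let $\eta_n=h^\beta+1/a_n$, so that $\sqrt{a_n}\,\eta_n\to0$. For even $q$, (14) and Rosenthal's inequality give, uniformly over Borel sets,

$$\|\bar{\mathbb M}_n(C)\|_q\lesssim\big(\mathbb G(C\mid x)+\eta_n\big)^{1/2}.$$

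Let $[C_j,C^j]$ be a bracket of size $2^{-j}$ containing $C$, and choose $j_n$ with $2^{-j_n}\asymp\eta_n$. There are $O(2^{2vj})$ pairs $(C_j,C_{j+1})$, and $\bar{\mathbb M}_n$ is additive. So for $j<j_n$,

$$\mathbb E\sup_C|\bar{\mathbb M}_n(C_{j+1})-\bar{\mathbb M}_n(C_j)|\lesssim2^{j(2v/q-1/2)}.$$

At the last level, positivity of the weights gives

$$|\bar{\mathbb M}_n(C)-\bar{\mathbb M}_n(C_{j_n})|\le|\bar{\mathbb M}_n(C^{j_n}\setminus C_{j_n})|+O(\sqrt{a_n}\,\eta_n)\Lambda_{n,1}.$$

Taking $q>4v$ and summing, we obtain

$$\lim_{j\to\infty}\limsup_n\ \mathbb E\sup_C|\bar{\mathbb M}_n(C)-\bar{\mathbb M}_n(C_j)|=0.$$

This proves asymptotic tightness. □

**Proof of Theorem 5.** We begin with two facts. For fixed $x$ and every $g\in H$, $\operatorname{Var}\hat g(V)\to0$ as $h\to0$. This is clear for $g\in\mathcal E^*$, and it extends by Lemma 1(b).

Next, by (3) the Hessian of $\ell(\cdot,h)$ along $H$ is $I$ minus the covariance of $V$, so it lies between $0$ and $I$. The odd function $x\mapsto\langle m(x,h),g\rangle$ is thus $|g|$-Lipschitz along $H$, and by (G1) its $L^2(\mu)$ norm is at most $|g|$. If $V$ is drawn from the ball with random centre $X$, it follows that

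$$\mathbb E(\hat g(V)-\hat g(X))^2\le5|g|^2,\qquad\mathbb E(\hat g(V)-\hat g(X))^2\to0.\tag{16}$$

The convergence again extends from $\mathcal E^*$ by density.

The formula $\zeta(S^{1/2}g)=\mathbb E[\hat g(X_1)\mid\mathcal F]$ defines an isonormal process on the closure of the range of $S$. Fix an orthonormal basis $(g_j)$ of this space, and regard $\zeta$ as a standard Gaussian sequence with law $Q$. Computing covariances gives

$$\zeta(g)=\widehat{S^{1/2}g}(X_1)+\eta(g),$$

where $\eta$ is independent of $X_1$ and has covariance $I-S$. The ratio $R_h(x)$ is a function of $\zeta$. It is the density with respect to $Q$ of the law $Q_h$ of $\zeta$ given $X_1\in B$.

*Necessity.* Suppose that $R_h(x)\to R\not\equiv0$ in probability. For bounded continuous $\psi\ge0$, Fatou's lemma gives

$$\liminf_{h\to0}\int\psi\,dQ_h\ge\mathbb E[\psi(\zeta)R].\tag{17}$$

This also holds when (1) is defined with a larger $\sigma$-field. Under $Q_h$, each coordinate of $\zeta$ equals

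$$\eta(g_j)+\langle m(x,h),S^{1/2}g_j\rangle+o_{\mathbb P}(1).$$

Each of these means stays bounded, since otherwise (17) would give $R=0$. Let $w$ be any coordinatewise subsequential limit of the means. Along the subsequence, $Q_h$ converges weakly to $\mathcal N(w,I-S)$, which by (17) is not singular with respect to $Q$. The Feldman–Hájek theorem gives $\operatorname{tr}S^2<\infty$, $\|S\|<1$ and $w\in\ell^2$.

We may now take $g_j$ to be eigenvectors of $S$, with eigenvalues $s_j$. By (16), along some sequence of radii the means converge to $w_j=\sqrt{s_j}\,\hat g_j(x)$ for almost every $x$. If $\sum s_j=\infty$, then $\sum s_j\hat g_j(x)^2=\infty$ almost everywhere, so almost no point is regular.

*Sufficiency in (i).* Let $x=0$, so that $m=0$, and let $V'$ be an independent copy of $V$. On the first $N$ coordinates, the chi-square divergence of $Q_h$ from $\mathcal N(0,I-S)$ equals $\mathbb Ee^{A_N(V,V')}-1$, where

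$$A_N(y,y')=\sum_{j\le N}\frac{s_j}{1-s_j}\hat g_j(y)\hat g_j(y').$$

Given $0<\epsilon<1$, choose a finite-rank bilinear form $A'$, built from elements of $\mathcal E^*$, within Hilbert–Schmidt distance $\epsilon$ of $A_N$ for all large $N$. Then $A'(V,V')=O(h^2)$.

Let $\sigma_j$ be the singular values of $A_N-A'$. By Lemma 1(b), replacing first $V$ and then $V'$ by independent vectors with law $\mu$ can only increase the exponential moment of a bilinear form. Therefore

$$\mathbb Ee^{(A_N-A')(V,V')}\le\prod_j(1-\sigma_j^2)^{-1/2}\le(1-\epsilon^2)^{-1/2}.$$

Letting $N\to\infty$, $h\to0$ and $\epsilon\to0$ shows that $Q_h\to\mathcal N(0,I-S)$ in total variation. So $R_h(0)$ converges in $L^1$, and $0$ is regular.

*Sufficiency in (ii).* For almost every $x$, the law $\mathcal N\big((\sqrt{s_j}\,\hat g_j(x))_j,\,I-S\big)$ is equivalent to $Q$. Its total variation distance from $Q_h$ is at most a constant times

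$$\Big(\sum_js_j\,\mathbb E(\hat g_j(V)-\hat g_j(x))^2\Big)^{1/2}.$$

This tends to zero in $L^2(\mu)$, by (16) and dominated convergence. □

## 7. Examples

**Example 1 (The local dimension).** The function $\psi(t)=-\log\phi(e^{-t})$ is convex by (G3). Hence, for $T\ge\log2$,

$$\frac{\psi(t)-\psi(t-T)}T\le\frac{D(e^{-t})}{\log2}\le\frac{\psi(t+T)-\psi(t)}T.$$

Suppose that $-\log\phi(h)\asymp h^{-p}\log^b(1/h)$ with $p>0$. Taking $T$ to be a large constant gives $D\asymp-\log\phi$. So (A4) holds and $D_n\asymp\log n$. This covers Brownian motion and fractional Brownian motion in the uniform and $L^2$ norms; see [16].

Suppose instead that $-\log\phi(h)\asymp\log^b(1/h)$ with $b>1$. Taking $T=t$ gives $D(h)\asymp\log^{b-1}(1/h)$. So (A4) holds and $D_n\asymp(\log n)^{1-1/b}$. In a Hilbert space with geometrically decreasing eigenvalues $b=2$, and the condition of Theorem 1 is $\rho_n\sqrt{\log n}\to0$.

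**Example 2 (Brownian curves with long memory).** Take the separable model with Wiener marginal and $r_n=(\log(n+e))^{-a}$, under (A3′). For almost every $x$ and every admissible bandwidth:

- if $a>1$, then (2) holds;
- if $a=1$, all subsequential limits are nondegenerate lognormal mixtures;
- if $0<a<1$, the window is empty with probability tending to one.

All these sequences are ergodic.

Next take $X_i=\sum_{j\ge0}(j+1)^{-a}\epsilon_{i-j}$, with i.i.d. Brownian motions $\epsilon_i$ in $C[0,1]$ and any $a>1/2$. Let $Y_i=X_{i+1}(1)$, and let $\mathcal C$ be the half-lines with rational endpoints. With $Z_i=(X_i,X_{i+1})$ we have $\rho_n^*=O(n^{1/2-a})$, and (A2) holds with $\beta=1$. Theorem 4 gives the usual Kolmogorov–Smirnov band for the one-step forecast distribution at almost every curve, over the whole range of long memory.

**Example 3 (Autoregressions in the full norm).** Let $\hat X_k=\mathbb E[X_k\mid X_i,\ i\le0]$ and $\tau_k=\mathbb E\|\hat X_k\|$. Suppose that $\dim\mathcal E=\infty$, that $\tau_k=O(k^{-\alpha})$ for some $\alpha>0$, and that $\ell(x,h)=O(h^{-p})$. We show that (7) holds, so that (2) holds under (A3).

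The vector $X_k-\hat X_k$ is independent of the past. By the inequalities of Anderson and Markov,

$$\mathbb P(X_k\in B\mid X_0\in B)\le\mathbb P(\|X_k-\hat X_k\|\le h)\le2\phi(h+2\tau_k)\le2\phi(2h)+2\phi(4\tau_k).$$

By Lemma 1(d), the sum of these terms over $k\le h^{-A}$ is bounded, for any fixed $A$.

Choose $A$ so that $\tau_k\le h^{2p+2}$ for $k>h^{-A}$, and put $\delta=h^{p+2}$. For these lags, Gaussian concentration gives

$$\mathbb P(\|\hat X_k\|>\delta)\le2e^{-ch^{-2p}}=o(F^2).$$

Therefore, uniformly in $k>h^{-A}$,

$$\mathbb P(X_0\in B,X_k\in B)\le F\,F_x(h+2\delta)+o(F^2)=F^2(1+o(1)).$$

The last step uses convexity of $\ell$, which gives $\log(F_x(h+2\delta)/F)\le4\delta D(x,h)/h=O(h)$. This proves (7).

The condition on $\tau_k$ holds for every Gaussian autoregression $X_i=\varrho X_{i-1}+\epsilon_i$ whose linear operator $\varrho$ has spectral radius less than one. This is the linear Gaussian case of [21, Example 2], with the finite-rank semi-metric replaced by the norm. It includes $X_i=(2^{-j}\xi_{i-j})_{j\ge0}$ in $\ell^2$, where the $\xi_i$ are i.i.d. standard normal. Each such curve determines the entire past, so $\rho_n\equiv1$, and neither strong mixing nor (H1) holds.

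## References

1. J.-M. Azaïs and J.-C. Fort, Remark on the finite-dimensional character of certain results of functional statistics, arXiv:1212.0757 (2012).
2. K. Benhenni, S. Hedli-Griche, M. Rachdi and P. Vieu, Consistency of the regression estimator with functional data under long memory conditions, *Statist. Probab. Lett.*, **78** (2008), 1043-1049.
3. S. M. Berman, Limit theorems for the maximum term in stationary sequences, *Ann. Math. Statist.*, **35** (1964), 502-516.
4. J. R. Blum, J. Kiefer and M. Rosenblatt, Distribution free tests of independence based on the sample distribution function, *Ann. Math. Statist.*, **32** (1961), 485-498.
5. V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, Providence, 1998.
6. E. Bongiorno and A. Goia, Some insights about the small ball probability factorization for Hilbert random elements, arXiv:1501.04308 (2015).
7. L. A. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities, *Comm. Math. Phys.*, **214** (2000), 547-563.
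8. D. Cordero-Erausquin, M. Fradelizi and B. Maurey, The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems, *J. Funct. Anal.*, **214** (2004), 410-427.
9. S. Csörgő and J. Mielniczuk, Random-design regression under long-range dependent errors, *Bernoulli*, **5** (1999), 209-224.
10. G. De Philippis and A. Figalli, Rigidity and stability of Caffarelli's log-concave perturbation theorem, *Nonlinear Anal.*, **154** (2017), 59-70.
11. S. Dereich and M. A. Lifshits, Probabilities of randomly centered small balls and quantization in Banach spaces, *Ann. Probab.*, **33** (2005), 1397-1421.
12. F. Ferraty and P. Vieu, *Nonparametric Functional Data Analysis*, Springer, New York, 2006.
13. S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
14. J. T. N. Krebs, The bootstrap in kernel regression for stationary ergodic data when both response and predictor are functions, arXiv:1806.10196 (2018).
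15. N. Laib and D. Louani, Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties, *J. Multivariate Anal.*, **101** (2010), 2266-2281.
16. W. V. Li and Q.-M. Shao, Gaussian processes: inequalities, small ball probabilities and applications, *Handbook of Statistics*, **19** (2001), 533-597.
17. E. Masry, Nonparametric regression estimation for dependent functional data: asymptotic normality, *Stochastic Process. Appl.*, **115** (2005), 155-177.
18. Y. Mittal and D. Ylvisaker, Limit distributions for the maxima of stationary Gaussian processes, *Stochastic Process. Appl.*, **3** (1975), 1-18.
19. G. Paouris and P. Valettas, A Gaussian small deviation inequality for convex functions, *Ann. Probab.*, **46** (2018), 1441-1454.
20. W. Polonik and Q. Yao, Set-indexed conditional empirical and quantile processes based on dependent data, *J. Multivariate Anal.*, **80** (2002), 234-255.
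21. Y. Souddi, F. Madani and S. Bouzebda, Some characteristics of the conditional set-indexed empirical process involving functional ergodic data, *Bull. Inst. Math. Acad. Sin. (N.S.)*, **16** (2021), 367-399.
22. W. Stute, Conditional empirical processes, *Ann. Statist.*, **14** (1986), 638-647.
23. A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.
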